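\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cof}{\operatorname{cof}}

\begin{document}

\title{Market Power Mitigation with Noisy Default Bids in Two-stage Electricity Markets:\\ A Sharp Threshold for Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Operators mitigate market power with default bids, which are inexact estimates of generator costs. We ask when some policy can nevertheless make truthful bidding dominant, dispatch efficiently, and give every generator exactly its competitive profit, in expectation over demand and estimation error. We allow heterogeneous convex costs, a linear network, and several periods. Prices are bounded, demand is Gaussian, and the default supply functions are public and carry smooth Gaussian errors. The answer depends on the largest ratio $\kappa$ of the variance of the estimation error to that of the demand forecast error. For $\kappa<1$, we construct such a day-ahead policy, under which loads also gain nothing by shifting demand across stages. For $\kappa>1$, no policy achieves this for all convex costs. In a single-price market with $\kappa>1$, reducing the worst-case bias in profit to $\rho$ requires a dispersion of profit of $\rho^{-(\kappa-1)+o(1)}$, which is attainable. If demand is instead known, as in real time, every truthful and efficient single-price policy with finite dispersion leaves a worst-case bias that does not vanish as the estimation error is scaled down.
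\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{holesale} electricity is traded a day ahead and rebalanced in real time, and participants in both stages are often large enough to move prices. Operators respond with market power mitigation (MPM). They estimate the cost of each generator and turn the estimate into a \emph{default bid}, which may replace the submitted bid. The quality of these estimates is a recognized weakness of the approach~\cite{adelowo}.

Bansal, Chen, You, and Mallada~\cite{bansal} analyzed system-level MPM with inexact estimates, for quadratic costs and linear supply functions. They found that substituting bids in real time leaves the market without a Nash equilibrium. Substituting them day-ahead admits a symmetric equilibrium for $G\ge3$ identical generators, under a condition on the number of participants. That equilibrium still has the real-time markup factor $(G-1)/(G-2)$ of the unmitigated market.

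These findings concern two particular rules, and they leave the design problem open. Can an inexact estimate remove market power altogether? How accurate must it be? Does the stage still matter when the rule can be chosen freely?

We answer these questions for Gaussian demand and Gaussian errors in published default supply functions. We consider all policies that make truthful bidding dominant and dispatch efficiently. Following~\cite{bansal}, we measure market power by the gap between actual and competitive profit, and we call a policy \emph{exact} if the expected gap is zero for all convex costs. The deciding quantity is the largest ratio $\kappa$ of the variance of the estimation error to the variance of the demand forecast error.

Our contributions are the following.
\begin{enumerate}
\item For $\kappa<1$, we construct an exact day-ahead policy. It covers any number of heterogeneous generators, including one, with capacity, ramping, and linear network constraints. Every load pays its competitive amount in expectation, however it divides its demand between the stages.
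\item For $\kappa>1$, we prove that no policy is exact, whatever its bid format and side payments.
\item In a single-price market, we determine the cost of crossing the threshold. A worst-case bias of $\rho$ requires a dispersion of profit of $\rho^{-(\kappa-1)+o(1)}$, and this is attainable.
\item In a single-price market with known demand, which is the situation of a real-time policy, finite dispersion forces a worst-case bias that stays bounded away from zero as the error is scaled down. The preference for day-ahead mitigation in~\cite{bansal} thus extends well beyond bid substitution.
\end{enumerate}

The threshold has a simple explanation. To the rest of the market, an error in one generator's supply looks like an error in demand. If the forecast error is the larger of the two, the operator can run the default bid against a demand from which the same amount of noise has been removed.

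\textit{Related work:}
Strategic loads in two-stage markets are studied in~\cite{you}, and default-bid substitution with intercept bids and perfect estimates in~\cite{intercept}. Truthful and efficient payments go back to Groves~\cite{groves}; see~\cite{karaca} for electricity markets and~\cite{singhal,koumpis} for recent two-stage mechanisms that elicit production or demand information.

The closest work is by Borokhov~\cite{borokhov}, who fixes the free term of a Groves payment by rerunning the market with the regulator's estimate. This gives truthful bids and an efficient dispatch, and the estimation error passes into profits. We keep his structure, and determine when and how the systematic effect of that error can be removed. Noisy signals are used to provide incentives in~\cite{riordan,bergemann}, where the signal arrives after the report. Our generators see their default bids before they bid.

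We borrow several tools. Lemma~\ref{lem:groves} is Holmstr\"om's argument~\cite{holmstrom} in envelope form~\cite{milgrom}. Cancelling Gaussian error with imaginary noise is an idea from measurement-error statistics~\cite{stefanski,cook}, and frequency cutoffs are standard in deconvolution~\cite{fan}. To our knowledge, their application to market clearing with nonsmooth costs, the threshold, and the lower bounds are new.

\textit{Paper Organization:}
Section~\ref{sec:model} presents the model, and Section~\ref{sec:main} establishes the threshold. Section~\ref{sec:system} analyzes the single-price market and compares the two stages. Sections~\ref{sec:num}, \ref{sec:disc}, and~\ref{sec:conc} contain an example, a discussion, and conclusions. Proofs are in the appendices.

\textit{Notation:}
$\E_d$ and $\E_e$ denote expectation over demand and over estimation errors. The density and upper tail of $\mathcal N(0,\sigma^2)$ are $f_\sigma$ and $Q_\sigma$. In estimates, $c$ and $c'$ are positive constants that may change from line to line.

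\section{Market Model}\label{sec:model}

In this section, we describe the competitive benchmark, the operator's information, and the class of MPM policies.

\subsection{Social Planner Problem}

There are $G\ge1$ generators, a set of inelastic loads, and $N$ commodities. A commodity is energy at a given node and hour. Generator $j$ has a closed proper convex cost $C_j$ on $\R^N$ with bounded domain, which encodes its capacity and ramping limits. As in~\cite{bansal}, outputs may have either sign. Its price-taking profit and supply function are
\[
\pi_j(\lambda)=\max_g\{\lambda\cdot g-C_j(g)\},\qquad s_j=\partial\pi_j .
\]
Price floors and caps confine $\lambda$ to a compact box $\Lambda$ with nonempty interior. We represent the network, together with shedding at the cap and spilling at the floor, by a nonstrategic supplier with known cost
\[
C_0(g)=\max_{\lambda\in\Lambda}\{\lambda\cdot g-\pi_0(\lambda)\}.
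\]
Here $\pi_0$ is convex and piecewise affine, e.g., the largest congestion rent of a DC network at prices $\lambda$. Let $u=\sum_{k=0}^G\pi_k$ and $u_{-j}=u-\pi_j$. For aggregate demand $d\in\R^N$, the planner solves
\begin{equation}\label{eq:planner}
W(d)=\min_{\sum_k g_k=d}\ \sum_{k=0}^G C_k(g_k)=\max_{\lambda\in\Lambda}\{\lambda\cdot d-u(\lambda)\}.
\end{equation}
The maximizer $\lambda(d)$ is the competitive price. It is unique for almost every $d$, because $W$ is convex. For a cost profile $C$, the competitive profit of generator $j$ is
\[
\Pi_j(C)=\E_d\,\pi_j(\lambda(d)).
\]

\subsection{Two-Stage Market Mechanism}

\subsubsection{Demand}
Day-ahead, everyone shares the forecast $d\sim\mathcal N(\mu,\Sigma)$. Unless stated otherwise, $\Sigma\succ0$ and $f$ is the density of $d$. Load $l$ buys $d_l^d$ at the day-ahead price $\lambda^d$. It buys the rest of its realized demand $d_l$, which has finite mean, at the real-time price $\lambda^r$.

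\subsubsection{Default Bids}
Each generator knows its own cost day-ahead. The operator only observes the default bid
\begin{equation}\label{eq:default}
\hat s_j(\lambda)=s_j(\lambda)+e_j(\lambda),\qquad e_j=\nabla\eta_j,\quad\lambda\in\Lambda .
\end{equation}
Equivalently, it observes $\hat\pi_j=\pi_j+\eta_j$ up to an additive constant. The $\eta_j$ are centered Gaussian random elements of $C^2(\Lambda)$, independent of one another and of demand. Their laws are known and do not depend on the costs. For example, $e_j(\lambda)$ may be an error in available quantity, an error in the supply slope, or a smooth random curve. A default bid need not be monotone. Default bids are published before bidding.

Let $\Gamma_j(\lambda)$ be the covariance matrix of $e_j(\lambda)$, and define
\begin{equation}\label{eq:kappa}
\kappa_j=\max_{\lambda\in\Lambda}\big\|\Sigma^{-1/2}\Gamma_j(\lambda)\Sigma^{-1/2}\big\|_2 .
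\end{equation}
Thus $\kappa_j<1$ means that $\Gamma_j(\lambda)\prec\Sigma$ at every price.

\subsection{Participant Behavior and MPM Policies}

Participants are risk neutral and anticipate prices. An \emph{MPM policy} maps reported costs, default bids, and realized demand to a dispatch and to total payments over the two stages. We require these maps to be measurable and truthful profits to be integrable. Let $U_j(C,\hat s)$ be the profit of generator $j$, averaged over demand, when $C$ is reported and $C_j$ is its true cost.

\begin{definition}
A policy is \emph{admissible} if its dispatch solves~\eqref{eq:planner} for the reported costs, and if a truthful report maximizes each generator's expected profit for all reports of its rivals and all default bids.
\end{definition}

By the revelation principle, this covers any bid format and any number of stages, provided that the equilibrium is efficient and that each generator's strategy is optimal whatever its rivals' costs are.

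\begin{definition}
An admissible policy is \emph{exact for generator $j$} if $\E_eU_j(C,\hat s)=\Pi_j(C)$ for every cost profile $C$. It is \emph{exact} if this holds for all $j$.
\end{definition}

\section{Understanding the Limits of MPM Policies}\label{sec:main}

In this section, we construct a day-ahead policy and then show that no other policy tolerates a larger error, except possibly at $\kappa_j=1$.

\subsection{Day-Ahead MPM Policy}

\subsubsection{Modeling the Policy}
Define
\begin{equation}\label{eq:H}
H_j(C)=\E_d\big[\lambda(d)\cdot d-u_{-j}(\lambda(d))\big]=\E_dW+\Pi_j(C).
\end{equation}
This is the payment of the loads less the profits of all other suppliers. The policy has three rules.
\begin{enumerate}
\item Generators report their costs day-ahead, and the reports bind in both stages. Real-time dispatch solves~\eqref{eq:planner}, and $\lambda^r=\lambda(d)$.
\item The day-ahead price is $\lambda^d=\E_d\lambda(d)$. The operator divides the day-ahead purchases among the suppliers in any way. Deviations are settled at $\lambda^r$.
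\item Generator $j$ pays the charge $H_j(C)-\hat H_j$, where $C$ is the reported profile. The term $\hat H_j$ depends only on $\hat s_j$ and the rivals' reports. The net charges go to the loads in fixed shares.
\end{enumerate}

Evaluating $H_j$ at the default bid, when that bid is monotone, gives Borokhov's rule averaged over demand. This choice of $\hat H_j$ is biased, because prices are nonlinear in supply. We use the following one instead.

Extend $f$ to an entire function on $\mathbb C^N$, and put
\[
a(\lambda,x)=\big(\lambda\cdot x-u_{-j}(\lambda)\big)f(x).
\]
Let $\hat u=u_{-j}+\hat\pi_j$. For large $M$ and $w\in\R^N$, the problem
\[
\lambda_M(w)=\arg\max_{\lambda\in\Lambda}\big\{w\cdot\lambda-\hat u(\lambda)-\tfrac M2|\lambda|^2\big\}
\]
is strongly concave. The pairs $(\lambda_M(w),\,w-M\lambda_M(w))$ trace the prices and demands at which the market clears with the default bid. The operator draws an independent copy $e'$ of the error $e_j$ and adds it as \emph{imaginary} noise:
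\begin{align}
X(w)&=w-M\lambda_M(w)+\mathrm i\,e'(\lambda_M(w)),\nonumber\\
\hat H_j&=\E_{e'}\int_{\R^N}a\big(\lambda_M(w),X(w)\big)\det\nabla X(w)\,dw. \label{eq:Hhat}
\end{align}

\subsubsection{Market Outcome}

\begin{theorem}\label{thm:exact}
Assume that $\kappa_j<1$ for all $j$. Then $\hat H_j$ is real, is the same for all sufficiently large $M$, and has finite moments of all orders. The day-ahead policy is admissible and exact. When generators report truthfully, the expected net payment of load $l$ is its competitive payment $\E_d[\lambda(d)\cdot d_l]$, for every choice of day-ahead purchases.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. It requires neither smooth costs nor a minimum number of generators. Step offers, binding line limits, and prices at the cap are all covered.

\subsection{Arbitrary MPM Policies}

\begin{theorem}\label{thm:imp}
If $\kappa_j>1$, then no admissible policy is exact for generator $j$. This remains true if exactness is required only for one fixed profile of rivals with piecewise affine profit functions, and only for $\pi_j$ in an arbitrarily small $C^2(\Lambda)$ neighborhood of a given strongly convex $C^2$ function.
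\end{theorem}

The proof is in Appendix~\ref{app:imp}. Its idea is as follows. An admissible policy is exact only if it contains an unbiased estimator of $H_j$. Along a suitable line of costs, parameterized by $t$, the mean of any estimator is analytic in $t$ and grows at most like $e^{|t|^2/2}$ on the imaginary axis. For some such lines, the competitive benchmark grows faster as soon as $\kappa_j>1$.

\section{System-Level Analysis}\label{sec:system}

In this section, we take the single-price setting of system-level mitigation: $N=1$, $\Lambda=[0,\bar p]$, $\pi_0=0$, and $\Sigma=\sigma^2$. Write $v_j(p)=\operatorname{Var}e_j(p)$, so that $\kappa_j=\max_pv_j(p)/\sigma^2$.

To compare policies that are not exact, let $\|s_j\|=1+\sup_{0<p<\bar p}|s_j(p)|$ measure the size of the generator. The \emph{bias} and \emph{dispersion} of a policy for generator $j$ are
\[
\sup_C\frac{|\E_eU_j-\Pi_j|}{\|s_j\|}\quad\text{and}\quad
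\sup_C\frac{\big(\E_e(U_j-\Pi_j)^2\big)^{1/2}}{\|s_j\|}.
\]

\subsection{Day-Ahead MPM Policy}

Let $s_{-j}$ be the total supply of the rivals. For almost all $(p,d)$, we have $\lambda(d)>p$ exactly when $d>s_j(p)+s_{-j}(p)$. Hence
\begin{align}
H_j+u_{-j}(0)&=\int_0^{\bar p}\E_d\big[(d-s_{-j}(p))\mathbf 1\{\lambda(d)>p\}\big]dp\label{eq:layer}\\
&=\int_0^{\bar p}\big[(\mu-s_{-j})Q_\sigma(x)+\sigma^2f_\sigma(x)\big]dp,\label{eq:H1}
\end{align}
where $x(p)=s_j(p)+s_{-j}(p)-\mu$. This yields an elementary version of the policy.

\begin{corollary}\label{cor:one}
Let $\kappa_j<1$, $\hat x=\hat s_j+s_{-j}-\mu$, and $\tau(p)^2=\sigma^2-v_j(p)$. With
\begin{equation}\label{eq:Hhat1}
\hat H_j=-u_{-j}(0)+\int_0^{\bar p}\big[(\mu-s_{-j})Q_{\tau}(\hat x)+\sigma^2f_{\tau}(\hat x)\big]dp,
\end{equation}
the day-ahead policy has zero bias and finite dispersion for generator $j$.
\end{corollary}

In words, the operator subtracts the variance of its own error from the variance of the demand forecast. The next theorem shows what happens when there is not enough variance to subtract from.

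\begin{theorem}\label{thm:rate}
Let $B_j(\rho)$ be the infimum of the dispersion over all admissible policies whose bias for generator $j$ is at most $\rho$. Then
\[
\lim_{\rho\downarrow0}\frac{\log(1+B_j(\rho))}{\log(1/\rho)}=\max\{\kappa_j-1,0\}.
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:rate}.

\subsection{Real-Time MPM Policy}

A real-time policy works with the realized demand and makes no use of the forecast. We therefore model it by $\sigma=0$: its guarantees must hold for the given $d$.

\begin{theorem}\label{thm:rt}
Let $\sigma=0$, $d>0$, and $e_j=\epsilon e^\circ$, where $e^\circ$ is a fixed error as in~\eqref{eq:default} that is not almost surely zero. There is a constant $c>0$, depending only on the law of $e^\circ$, with the following property. For every $\epsilon>0$, every admissible policy with finite dispersion has bias at least $c\,d/(1+d)$.
\end{theorem}

The proof is in Appendix~\ref{app:rt}. The worst case is a tight market, in which a change in supply too small for the default bid to detect moves the price by a fixed amount. Table~\ref{tab:sum} summarizes the comparison.

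\begin{table}[t]
\caption{Admissible policies in a single-price market}\label{tab:sum}
\centering
\begin{tabular}{l|l|l}
\hline
Stage & Bias & Dispersion\\ \hline
Day-ahead, $\kappa_j<1$ & $0$ & finite\\
Day-ahead, $\kappa_j>1$ & any $\rho>0$ & $\rho^{-(\kappa_j-1)+o(1)}$\\
Real-time, any $\epsilon>0$ & at least $c\,d/(1+d)$ & any finite value\\ \hline
\end{tabular}
\end{table}

\subsection{Errors in Marginal Cost}

The error in~\eqref{eq:default} is measured in quantity. An error measured in price can be absorbed in the same way, by uncertainty about the fuel price.

\begin{theorem}\label{thm:fuel}
Let $\sigma>0$, and let generator $j$ have cost $C_j(g)+\gamma g$ on a known interval $[0,K]$. Assume that $\gamma\sim\mathcal N(0,\sigma_\gamma^2)$ is independent of all else, unknown at bidding, and public before dispatch. Let the default bid be $\hat C_j'(g)=C_j'(g)+\varepsilon(g)$, where $\varepsilon$ is a continuous centered Gaussian process of known law, independent of all else. If $\operatorname{Var}\varepsilon(g)<\sigma_\gamma^2$ on $[0,K]$, then some admissible policy is exact for generator $j$, with expectations also taken over $\gamma$.
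\end{theorem}

The proof is in Appendix~\ref{app:fuel}. A centered Gaussian error $\epsilon_j$ in the quadratic cost coefficient of~\cite{bansal} corresponds to $\varepsilon(g)=\epsilon_jg$.

\section{Numerical Study}\label{sec:num}

We illustrate the size of the bias that the policy removes. All generators have zero cost up to capacity, and generator $j$ has capacity $K=10\sigma$. Total capacity exceeds mean demand by $x=2\sigma$, so the price reaches the cap with probability $2.3\%$. The competitive profit is $\Pi_j=\bar pKQ_\sigma(x)$.

Suppose that the estimate of $K$ is unbiased with variance $v$, and let $\sigma_+^2=\sigma^2+v$. By~\eqref{eq:H1}, evaluating $H_j$ at the default bid overpays the generator on average by
\[
\bar p\big[(K-x)(Q_{\sigma_+}-Q_\sigma)(x)+\sigma^2(f_{\sigma_+}-f_\sigma)(x)\big].
\]
For $v/\sigma^2=0.1$, $0.25$, and $0.5$, this equals about $23\%$, $57\%$, and $114\%$ of the competitive profit. Under~\eqref{eq:Hhat1}, the average overpayment is zero in all three cases.

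\section{Discussions}\label{sec:disc}

\subsection{Limitations of the Study}

Exactness holds in expectation over the estimation error. For a particular default bid, profit differs from the competitive level and may be negative. The construction relies on convex costs, Gaussian laws, and default bids that generators cannot influence. It does not address collusion, or the computation of~\eqref{eq:Hhat} for large $N$.

The lower bounds concern published default bids and policies that do not depend on what generators believe about their rivals. Secret estimates, or equilibria under complete information, may allow more. Theorem~\ref{thm:imp} lets a generator supply any of the $N$ commodities, and Theorem~\ref{thm:rate} lets it be arbitrarily large, with outputs of either sign. Prior restrictions on costs may increase the tolerable error. We do not decide exactness at $\kappa_j=1$, and Theorem~\ref{thm:fuel} gives only a sufficient condition.

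\subsection{Implications for Policymakers}

The results give a standard of accuracy for default bids: their error should be smaller than the forecast error that remains when mitigation is applied. Forecasts improve as delivery approaches, so an estimate that is adequate day-ahead can be inadequate later.

The condition also separates system-level from local mitigation. In a single-price market, the error variance is compared with that of total demand. An error confined to node $n$ of a network satisfies $\kappa_j<1$ only if its variance is below $1/(\Sigma^{-1})_{nn}$. This is the variance of demand at that node given demand elsewhere, which can be much smaller.

\section{Conclusions}\label{sec:conc}

In a Gaussian model of two-stage markets with convex costs, noisy default bids can support truthful bidding, efficient dispatch, and competitive expected payoffs for all participants. This is possible when the estimation error is smaller than the demand forecast error, and impossible when it is larger in some direction. In a single-price market, the cost of approximate mitigation beyond the threshold follows a sharp power law. When no forecast error remains, policies with finite dispersion cannot even approach exactness.

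\appendices

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\emph{Step 1: Incentives.}
Since $\lambda^d=\E_d\lambda^r$ for all reports, every day-ahead position has zero expected value. Let $(\lambda,g)$ be the real-time outcome for arbitrary reports. Then $\pi_k(\lambda)=\lambda\cdot g_k-C_k(g_k)$ for $k\neq j$, so the value of $H_j$ at these reports is $\E_d[\lambda\cdot g_j+\sum_{k\ne j}C_k(g_k)]$. If the true cost of $j$ is $C_j$, its expected profit is therefore
\[
\hat H_j-\E_d\Big[C_j(g_j)+\sum\nolimits_{k\ne j}C_k(g_k)\Big].
\]
The first term does not depend on its report, and a truthful report minimizes the bracket. Hence the policy is admissible for any choice of $\hat H_j$, and by~\eqref{eq:H},
\begin{equation}\label{eq:gap}
U_j-\Pi_j=\hat H_j-H_j(C).
\end{equation}
If $\E_e\hat H_j=H_j(C)$, then the policy is exact and the charges have mean zero. The charges do not depend on the loads' purchases, so the claim about loads follows as well. It remains to study $\hat H_j$. We write $e=e_j$.

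\emph{Step 2: The true market.}
We use Minty's parameterization~\cite{alberti}. Let
\[
\ell(z)=\arg\max_{\lambda\in\Lambda}\{z\cdot\lambda-u(\lambda)-\tfrac12|\lambda|^2\},\quad q(z)=z-\ell(z).
\]
Both maps are $1$-Lipschitz. Almost everywhere, $P=\nabla\ell$ is symmetric with $0\preceq P\preceq I$. The map $z\mapsto(\ell(z),q(z))$ is a bijection onto the pairs $(\lambda,d)$ in which $\lambda$ is a competitive price for $d$. Almost every $d$ thus has exactly one preimage under $q$. The area formula~\cite{evans} gives
\begin{equation}\label{eq:minty}
H_j(C)=\int_{\R^N}a(\ell,q)\det(I-P)\,dz.
\end{equation}

\emph{Step 3: The estimated market.}
Take $M>\sup_\Lambda\|\nabla e\|_2$, and define
\[
\Phi(z)=q(z)+e(\ell(z))+M\ell(z).
\]
The optimality conditions show that $\lambda=\lambda_M(w)$ if and only if $\lambda$ is a competitive price for the demand $w-M\lambda-e(\lambda)$. Hence $\Phi$ is a bijection with $\lambda_M\circ\Phi=\ell$. Its inverse is $w\mapsto w-(M-1)\lambda_M(w)-e(\lambda_M(w))$. Both $\Phi$ and its inverse are Lipschitz.

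Almost everywhere, $\nabla\Phi=I-P+AP$ with $A=\nabla e(\ell)+MI\succ0$. This matrix is nonsingular for every $A\succ0$. Indeed, if it annihilates $y$, then multiplying by $(Py)^\top$ gives
\[
y^\top P(I-P)y+(Py)^\top A(Py)=0,
\]
so $Py=0$ and then $y=0$. Deforming $A$ to $I$ shows that $\det\nabla\Phi>0$.

Put $\zeta=e+\mathrm ie'$, so that $X\circ\Phi=q+\zeta(\ell)$. The substitution $w=\Phi(z)$ in~\eqref{eq:Hhat} yields
\begin{equation}\label{eq:pull}
\hat H_j=\E_{e'}\!\int a\big(\ell,q+\zeta(\ell)\big)\det\big(I-P+\nabla\zeta(\ell)P\big)\,dz.
\end{equation}
This expression does not involve $M$. Once it is shown to converge, it is real, because $e'$ and $-e'$ have the same law.

\emph{Step 4: Integrability.}
Let $J=1+\|e\|_{C^1}$ and $J'=1+\|e'\|_{C^1}$. Both have all moments by Fernique's theorem~\cite{bogachev}. For real $x$ and $y$,
\begin{equation}\label{eq:mod}
|f(x+\mathrm iy)|=f(x)\exp(y^\top\Sigma^{-1}y/2).
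\end{equation}
The integrand of~\eqref{eq:pull} is therefore bounded in modulus by the product of
\[
c\,J^N\big(1+|q+e(\ell)|\big)f\big(q+e(\ell)\big)
\]
and $(J')^{N+1}\exp\big(e'(\ell)^\top\Sigma^{-1}e'(\ell)/2\big)$.

Choose $\alpha>1$ with $\alpha\kappa_j<1$. The $\alpha$th power of the exponential has mean at most $(1-\alpha\kappa_j)^{-N/2}$. By H\"older's inequality, the mean of the second factor is bounded uniformly in $\ell$. Since $|q(z)+e(\ell(z))-z|\le cJ$, the first factor has integral at most $cJ^{2N}$. Thus $|\hat H_j|\le cJ^{2N}$, which has all moments, and Fubini's theorem applies to $(e,e',z)$.

\emph{Step 5: Unbiasedness.}
Fix $z$. The integrand of~\eqref{eq:pull} is an entire function $F$ of the vector $Z=(\zeta(\ell),\nabla\zeta(\ell))$. The real and imaginary parts of $Z$ are independent, identically distributed, centered Gaussian vectors. Hence $e^{\mathrm i\theta}Z$ has the law of $Z$ for every real $\theta$. By the mean value property,
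\[
\E F(Z)=\E\,\frac1{2\pi}\int_0^{2\pi}F(e^{\mathrm i\theta}Z)\,d\theta=F(0).
\]
But $F(0)$ is the integrand of~\eqref{eq:minty}. Integrating over $z$ gives $\E_e\hat H_j=H_j(C)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:imp}}\label{app:imp}

All three lower bounds use the following lemma. Let $\xi$ be a standard normal variable that is a linear function of $e_j(\lambda_0)$ for some $\lambda_0$. Put $b=\E[\xi\eta_j]\in C^2(\Lambda)$ and $\beta=\nabla b$. Then $e^\perp=e_j-\xi\beta$ is independent of $\xi$.

\begin{lemma}\label{lem:groves}
Fix an admissible policy and the rivals' costs, and let $\Sigma\succ0$ or $\Sigma=0$. Let $\pi_t=\pi+tb$ be strictly convex and Lipschitz on $\Lambda$ for all $t$ in a compact interval. There are costs $C_t$ with profit functions $\pi_t$ on $\Lambda$, and a function $h$ independent of $t$, such that under $C_t$
\[
\E_e[\,U_j-\Pi_j\mid\xi\,]=h(t+\xi)-H(t).
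\]
Here $H(t)$ is the value of $H_j$ at $C_t$.
\end{lemma}

\begin{IEEEproof}
Let $R$ bound the Lipschitz constants of the $\pi_t$. Set $C_t(g)=\max_{\lambda\in\Lambda}\{\lambda\cdot g-\pi_t(\lambda)\}$ for $|g|\le R$, and $C_t(g)=\infty$ otherwise. Its profit function on $\Lambda$ is $\pi_t$. The maximizer is unique, so for $|g|\le R$ the cost $C_t(g)$ is differentiable in $t$, with derivative bounded by $\|b\|_\infty$.

Fix the default bids. Let $g^t$, $U(t)$, and $\bar W(t)$ be the output of $j$, its expected profit, and the expected social cost when it has and reports $C_t$. With $\delta=\E_d[C_{t'}(g^t)-C_t(g^t)]$, truthfulness and efficiency give
\[
U(t')\ge U(t)-\delta,\qquad \bar W(t')\le\bar W(t)+\delta .
\]
Thus $U$ and $\bar W$ are Lipschitz. Wherever both are differentiable, $-U'=\bar W'=\E_d[(\partial_tC_t)(g^t)]$. Hence $U+\bar W$ is a function $k$ of the default bids alone, and $U_j-\Pi_j=k-H(t)$ by~\eqref{eq:H}.

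The default bid of $j$ is $\partial\pi+(t+\xi)\beta+e^\perp$. Averaging $k$ over $e^\perp$ and the rivals' errors defines $h$.
\end{IEEEproof}

\emph{Step 1: A direction of error.}
Let $\lambda_0$ attain the maximum in~\eqref{eq:kappa}, with unit eigenvector $y$. Take $\xi=\kappa_j^{-1/2}y^\top\Sigma^{-1/2}e_j(\lambda_0)$. Then $\beta(\lambda_0)=\sqrt{\kappa_j}\,\Sigma^{1/2}y$, so $\beta^\top\Sigma^{-1}\beta=\kappa_j>1$ at $\lambda_0$.

Fix the rivals, so that $u_{-j}$ is piecewise affine. Choose an open ball $O$, with closure in the interior of $\Lambda$, such that $\beta^\top\Sigma^{-1}\beta>1$ and $u_{-j}$ is affine on a neighborhood of $\bar O$.

Let $\pi^\circ$ be the given strongly convex function. Let $\mathcal X$ be a small closed ball about $0$ in the Banach space of $C^2$ functions supported in $\bar O$. For $\varphi\in\mathcal X$ and $|t|\le t_0$, with $t_0$ small, the function $\pi^\circ+\varphi+tb$ is strongly convex and lies in the prescribed neighborhood. Let $\Delta_\varphi(t)$ be the value of $H_j$ at this function minus its value at $\pi^\circ+tb$.

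The two supply functions agree outside $\bar O$, so demands that clear at prices outside $\bar O$ contribute equally to both values. On $\bar O$, substitute $d=\nabla u(\lambda)$. This gives
\begin{equation}\label{eq:Delta}
\Delta_\varphi(t)=\mathcal I(u^\circ+\varphi+tb)-\mathcal I(u^\circ+tb),
\end{equation}
where $u^\circ=u_{-j}+\pi^\circ$ and
\[
\mathcal I(u)=\int_Oa(\lambda,\nabla u)\det\nabla^2u\,d\lambda .
\]
The right side of~\eqref{eq:Delta} is entire in $t$. For each complex $t$, it is continuous in $\varphi$.

\emph{Step 2: Exactness limits growth.}
Suppose that the policy is exact on these costs. Applying Lemma~\ref{lem:groves} twice gives a function $h_\varphi$ with
\[
\Delta_\varphi(t)=\int h_\varphi(z)f_1(z-t)\,dz,\qquad |t|\le t_0,
\]
and the integral converges absolutely. It is therefore analytic in the strip $|\operatorname{Re}t|<t_0$, where it must equal $\Delta_\varphi$. Consequently $|\Delta_\varphi(\mathrm i\theta)|\le e^{\theta^2/2}\,\E|h_\varphi(\xi)|$ for real $\theta$.

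The closed sets
\[
\{\varphi\in\mathcal X:\ |\Delta_\varphi(\mathrm i\theta)|\le ne^{\theta^2/2}\text{ for all }\theta\},\quad n=1,2,\dots,
\]
thus cover $\mathcal X$. By Baire's theorem, one of them contains a ball about some $\varphi^*$ in the interior of $\mathcal X$. Put $\pi_t=\pi^\circ+\varphi^*+tb$ and $u_t=u_{-j}+\pi_t$. For all $\psi$ supported in $O$ with sufficiently small $C^2$ norm, and all $\theta$,
\begin{equation}\label{eq:baire}
|\mathcal I(u_{\mathrm i\theta}+\psi)-\mathcal I(u_{\mathrm i\theta})|\le2ne^{\theta^2/2}.
\end{equation}

\emph{Step 3: The first variation.}
The cofactor matrix of a Hessian has divergence-free rows. Also, the partial gradient of $a$ in $\lambda$ is $(x-\nabla u_{-j})f(x)$, and $\nabla^2u_t=\nabla^2\pi_t$ on $O$. Two integrations by parts show that the derivative of $\mathcal I$ at $u_t$, in a direction $\psi$ supported in $O$, is
\begin{align*}
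&-\int f(\nabla u_t)\,\nabla\psi^\top\cof(\nabla^2u_t)\nabla\pi_t\,d\lambda\\
&\qquad=\int\psi(\lambda)\,f(\nabla u_t(\lambda))\,D(\lambda,t)\,d\lambda,
\end{align*}
where
\[
D(\lambda,t)=\det\nabla^2\pi_t\,\big[N-(\nabla u_t-\mu)^\top\Sigma^{-1}\nabla\pi_t\big].
\]
The identity holds for smooth $\pi_t$, hence for $C^2$ functions by mollification, and for complex $t$ by analyticity.

The function $D$ is a polynomial in $t$ whose coefficients are continuous in $\lambda$. It does not vanish identically on $O$. Indeed, at $t=0$ the determinant is positive. The bracket is then a nonzero quadratic polynomial in the supply, which ranges over an open set.

Let $m$ be the highest power of $t$ whose coefficient is not identically zero on $O$. Choose $\lambda_1\in O$ at which this coefficient is nonzero, and set $\kappa'=\beta(\lambda_1)^\top\Sigma^{-1}\beta(\lambda_1)>1$.

\emph{Step 4: Contradiction.}
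Fix a smooth function $\psi_0\ge0$, not identically zero, supported in the unit ball. For large $\theta$, take
\[
r=\theta^{-3},\quad\alpha=\theta^{-N-10},\quad\psi(\lambda)=\alpha r^2\psi_0\Big(\frac{\lambda-\lambda_1}r\Big).
\]
Then $\|\psi\|_{C^2}\le c\alpha$, so~\eqref{eq:baire} applies.

The exponent of $f(\nabla u_{\mathrm i\theta})$ is Lipschitz in $\lambda$ with constant $O(\theta^2)$. On the support of $\psi$, both $f(\nabla u_{\mathrm i\theta})$ and $D(\cdot,\mathrm i\theta)$ therefore equal their values at $\lambda_1$ up to a factor $1+o(1)$. By~\eqref{eq:mod}, the first variation has modulus at least $c\,\alpha r^{N+2}e^{\kappa'\theta^2/2}$.

The derivatives of $a$ in $x$ up to order two are $f$ times polynomials of degree at most three. The determinant and its derivatives are $O(\theta^N)$. Hence the second-order Taylor remainder is at most $c'\alpha^2r^N\theta^{N+3}e^{\kappa'\theta^2/2}$, which is $O(1/\theta)$ times the lower bound just obtained.

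The left side of~\eqref{eq:baire} is thus at least $c\,\theta^{-4N-16}e^{\kappa'\theta^2/2}$. Since $\kappa'>1$, this contradicts~\eqref{eq:baire} as $\theta\to\infty$. \hfill$\blacksquare$

\section{Proofs of Corollary~\ref{cor:one} and Theorem~\ref{thm:rate}}\label{app:rate}

We rescale quantities so that $\sigma=1$, which changes bias and dispersion only by bounded factors. For $0<\tau\le1$ and real $x$ and $e$,
\begin{equation}\label{eq:tail}
|x|\,|Q_\tau(x+e)-Q_1(x)|\le c(1+|e|).
\end{equation}
This is clear for $|x|\le2|e|$. Otherwise the difference is at most $2Q_1(|x|/2)$.

\emph{Corollary~\ref{cor:one}.}
Gaussian variances add, so $\E_eQ_\tau(\hat x)=Q_1(x)$ and $\E_ef_\tau(\hat x)=f_1(x)$. By~\eqref{eq:gap} and~\eqref{eq:H1}, the bias is zero. Now use $\mu-s_{-j}=s_j-x$, the bound~\eqref{eq:tail}, and the fact that $\tau$ is bounded away from zero. They show that the integrands of~\eqref{eq:H1} and~\eqref{eq:Hhat1} differ by at most $c(1+|s_j|+|e_j|)$. Hence the dispersion is finite. \hfill$\blacksquare$

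\emph{Theorem~\ref{thm:rate}, upper bound.}
For $R\ge1$, let $\chi$ be smooth and even, with $0\le\chi\le1$ and $|\chi'|\le2$. Let it equal $1$ on $[-R,R]$ and vanish outside $[-R-1,R+1]$. For $0\le v\le\kappa_j$, define
\begin{align*}
f^v(x)&=\frac1{2\pi}\int\chi(\nu)e^{-(1-v)\nu^2/2}\cos(\nu x)\,d\nu,\\
Q^v(x)&=\frac12-\frac1{2\pi}\int\chi(\nu)e^{-(1-v)\nu^2/2}\,\frac{\sin(\nu x)}\nu\,d\nu .
\end{align*}
Use~\eqref{eq:Hhat1} with $(Q^{v_j(p)},f^{v_j(p)})$ in place of $(Q_\tau,f_\tau)$. The policy is admissible by Step 1 of Appendix~\ref{app:exact}. For $e\sim\mathcal N(0,v)$, we have $\E f^v(x+e)=f^0(x)$ and $\E Q^v(x+e)=Q^0(x)$.

Let $m_v(\nu)=\chi(\nu)e^{-(1-v)\nu^2/2}-e^{-\nu^2/2}$, which is smooth and vanishes at $0$. One integration by parts gives
\begin{multline*}
|f^v-f_1|(x)+(1+|x|)\,|Q^v-Q_1|(x)\\
\le\|m_v\|_1+\|m_v/\nu\|_1+\|(m_v/\nu)'\|_1 .
\end{multline*}
For $v=0$, the right side is at most $ce^{-R^2/2}$. In general it is at most $L=cR\exp\big((\kappa_j-1)_+(R+1)^2/2\big)$.

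Since $\mu-s_{-j}=s_j-x$, the first bound shows that the bias is at most $ce^{-R^2/2}$. Since also $\mu-s_{-j}=\hat s_j-\hat x$, the second bound and~\eqref{eq:tail} show that the integrand differs from that of~\eqref{eq:H1} by at most $c(1+L)(1+|s_j|+|e_j|)$. The dispersion is thus at most $c(1+L)$. Taking $R^2=2\log(c/\rho)$ proves the upper bound.

\emph{Theorem~\ref{thm:rate}, lower bound.}
We may assume that $\kappa_j>1$. Consider an admissible policy with bias at most $\rho$ and dispersion $B$. Choose $p_0\in(0,\bar p)$ with $v_0=v_j(p_0)>1$, and take $\xi=e_j(p_0)/\sqrt{v_0}$. Then $\beta(p_0)=\sqrt{v_0}$. Let the rivals supply nothing, so that $H_j=\int\Psi(s_j(p))\,dp$ by~\eqref{eq:H1}, with $\Psi'(s)=-sf_1(s-\mu)$.

For large $\omega$, put $T=\omega^3$, $r=T^{-2}$, and $M=1+T\|\beta'\|_\infty$. Consider the two families of supply functions
\[
\mu+M(p-p_0)+t\beta(p)+r\mathbf 1\{p>p^*\},\qquad|t|\le T,
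\]
with $p^*=p_0$ and $p^*=p_0+r$. They are strictly increasing and have size $O(T)$. The difference between their values of $H_j$ is
\[
\Delta(t)=\int_{p_0}^{p_0+r}\!\!\int_0^r\Psi'\big(\mu+M(p-p_0)+t\beta(p)+y\big)\,dy\,dp .
\]
This formula defines $\Delta$ for all real $t$, and $|\Delta(t)|\le c'e^{-ct^2}$.

Let $\mathcal F\Delta(\omega)=\int e^{-\mathrm i\omega t}\Delta(t)\,dt$. With $\nu=\omega/\beta(p)$,
\[
\mathcal F\Delta(\omega)=-\iint\frac{\mu-\mathrm i\nu}{\beta(p)}\,e^{\mathrm i\nu(M(p-p_0)+y)-\nu^2/2}\,dy\,dp .
\]
The integrand is constant up to a factor $1+o(1)$, because $\omega Mr\to0$ and $\omega^2r\to0$. Hence
\begin{equation}\label{eq:FT}
|\mathcal F\Delta(\omega)|\ge cT^{-4}e^{-\omega^2/(2v_0)}.
\end{equation}

Apply Lemma~\ref{lem:groves} to both families, and let $h$ be the difference of the two resulting functions. For $|t|\le T$,
\[
|\E h(t+\xi)-\Delta(t)|\le cT\rho,\quad\E|h(t+\xi)|\le cT(1+B).
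\]
Let $\tilde h=h\mathbf 1_{[-T,T]}$ and $F=\tilde h*f_1$. Covering $[-T,T]$ by unit intervals gives $\|\tilde h\|_1\le cT^2(1+B)$. For $|t|\le T/2$ and $z>T$, we have $f_1(z-t)\le e^{-T^2/8}f_1(z-T)$, and likewise for $z<-T$. Therefore
\[
|F(t)-\Delta(t)|\le cT\big(\rho+(1+B)e^{-T^2/8}\big),\quad|t|\le T/2 .
\]

Take the window $\psi=\mathbf 1_{[-T/4,T/4]}*f_\omega$. It satisfies $\psi\le e^{-\omega^4/32}$ for $|t|\ge T/2$, and $1-\psi\le2e^{-\omega^4/128}$ for $|t|\le T/8$. It follows that
\begin{equation}\label{eq:L1}
\|F\psi-\Delta\|_1\le cT^2\big(\rho+(1+B)e^{-\omega^4/128}\big).
\end{equation}
On the other hand, $|\mathcal FF(\nu)|\le\|\tilde h\|_1e^{-\nu^2/2}$ and $|\mathcal F\psi(\nu)|\le Te^{-\omega^2\nu^2/2}$. Convolving these bounds, and using $\omega^4/(1+\omega^2)\ge\omega^2-1$, gives
\begin{equation}\label{eq:win}
|\mathcal F(F\psi)(\omega)|\le cT^3(1+B)e^{-\omega^2/2}.
\end{equation}
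Combining \eqref{eq:FT}--\eqref{eq:win}, we obtain for all large $\omega$
\[
c\,\omega^{-21}e^{-\omega^2/(2v_0)}\le\rho+(1+B)e^{-\omega^2/2}.
\]
Choose $\omega$ so that the left side equals $2\rho$. Then $\omega^2/2=(v_0+o(1))\log(1/\rho)$, and
\[
1+B\ge\rho\,e^{\omega^2/2}=\rho^{-(v_0-1)+o(1)}.
\]
Finally, $v_0$ can be taken arbitrarily close to $\kappa_j$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:rt}}\label{app:rt}

Choose $p_0\in(0,\bar p)$ at which $e^\circ$ has positive variance, and let $\xi$ be $e^\circ(p_0)$ divided by its standard deviation. Put $\beta^\circ=\E[\xi e^\circ]$, so that $\beta=\epsilon\beta^\circ$ and $\beta^\circ(p_0)>0$. Fix $M>\max\{\|(\beta^\circ)'\|_\infty,\|\beta^\circ\|_\infty/p_0\}$. The function $M(p-p_0)+\beta^\circ(p)$ then has a unique root $p_1\in(0,p_0)$.

Let the rivals supply nothing. For small $\alpha>0$, consider the strictly increasing supply functions
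\[
s_t(p)=d+\alpha M(p-p_0)+t\epsilon\beta^\circ(p),\quad0\le t\le t_1=\alpha/\epsilon .
\]
The market clears at $p_0$ for $t=0$ and at $p_1$ for $t=t_1$. Hence $H(0)-H(t_1)=d(p_0-p_1)$, for every $\alpha$.

Let the policy have bias $\rho$ and dispersion $B<\infty$, and take $h$ from Lemma~\ref{lem:groves}. A change of measure and the Cauchy--Schwarz inequality, as in~\cite{chapman}, give
\begin{align*}
&|\E h(t_1+\xi)-\E h(\xi)|\\
&\quad=\big|\E\big[(h(\xi)-H(0))(e^{t_1\xi-t_1^2/2}-1)\big]\big|\\
&\quad\le B\|s_0\|\,(e^{t_1^2}-1)^{1/2}.
\end{align*}
Therefore
\[
\rho\,(\|s_0\|+\|s_{t_1}\|)\ge d(p_0-p_1)-B\|s_0\|(e^{t_1^2}-1)^{1/2}.
\]
As $\alpha\to0$, both sizes tend to $1+d$ and $t_1\to0$. The claim follows with $c=(p_0-p_1)/2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:fuel}}\label{app:fuel}

Step 1 of Appendix~\ref{app:exact} and~\eqref{eq:layer} remain valid when expectations are also taken over $\gamma$. It thus suffices to find an unbiased estimator of $H_j$.

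Let $r_p=d-s_{-j}(p)$. Up to a null set, $\lambda>p$ holds exactly when $r_p>K$, or when $0<r_p\le K$ and $C_j'(r_p)+\gamma>p$. Given $d$, the last inequality has probability $Q_{\sigma_\gamma}(p-C_j'(r_p))$. In~\eqref{eq:layer}, replace this probability by
\[
Q_{\tau}\big(p-\hat C_j'(r_p)\big),\qquad\tau^2=\sigma_\gamma^2-\operatorname{Var}\varepsilon(r_p).
\]
This quantity is bounded, and its mean over $\varepsilon$ is $Q_{\sigma_\gamma}(p-C_j'(r_p))$. By Fubini's theorem, the resulting $\hat H_j$ has mean $H_j$. \hfill$\blacksquare$

\end{document}
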